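# Kriging on the symmetric group: the cost of learning who is ranked first

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance functions on the symmetric group $S_N$ are commonly built from the Kendall, Hamming or Spearman footrule distance. We ask how many observations Kriging needs, with each distance, to learn a function of the first ranked items. Polynomially many suffice with the Hamming and footrule distances. With the Kendall distance, $N^{\Theta(\sqrt N)}$ are needed, for every design and every positive definite function of this distance. We find the exact limit of the optimal learning curve: with $N^{t\sqrt N}$ observations, the proportion of variance explained for a function of the winner tends to $1-e^{-4t^2}$. We also obtain the sharp sample sizes for top-$k$ partial rankings.

## 1 Introduction

An output attached to a ranking often depends mainly on which items occupy which positions. The revenue of a list of recommendations is driven by its first entries, and the outcome of a contest by its winner. The simplest model for such outputs adds one contribution per position. Encoding a ranking by the permutation $\sigma\in S_N$ that sends each item to its rank, it reads
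$$
f(\sigma)=\sum_{j}F(\sigma^{-1}(j),j).
$$
We call $f$ a *score*. It has at most $N^2$ parameters.

Bachoc, Broto, Gamboa and Loubes [1] model such outputs by Gaussian fields with covariance $\theta_2\exp(-\theta_1d)$, where $d$ is the Kendall distance $d_\tau$, the Hamming distance $d_H$ or the footrule distance $d_S$. Their theory treats the three distances alike. One of their experiments does not. When predicting the score $2i_1+i_2-i_3-2i_4$ of a top-4 list, they obtain a coefficient of determination of $0.996$ with $d_H$ and $d_S$, and $0.887$ with $d_\tau$. Since $d_\tau\le d_S\le 2d_\tau$ on $S_N$ [3], one might expect this gap to be incidental. Our question is whether it reflects an obstruction in the Kendall distance itself, and how large that obstruction is.

The Mallows kernel $\exp(-\theta d_\tau)$ was shown to be positive definite in [8]. Mania et al. [11] proved that it is universal, while the linear Kendall kernel has rank one in the standard representation, which is the one carrying the scores. Universality does not say how many observations a given score requires. Position-weighted variants of the Kendall kernel are proposed in [9], and an empirical preference for a footrule-type kernel is reported in [15].

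In high-dimensional Euclidean spaces, inner product kernels are known to fit only polynomials of bounded degree from polynomially many observations [5, 6, 12]. We follow the same line of thought. However, detecting the first position requires a degree of order $\sqrt N$, as for the approximation of the AND function [13]. We therefore need estimates that are sharp for growing degrees and uniform in the kernel. To our knowledge, these were not available.

Our contribution has three parts. First, we bound the weight that an arbitrary positive definite function of $d_\tau$ can give to the scores of high degree, and we show that the Mallows kernel essentially attains the bound. Second, we deduce the optimal learning curve for functions of the first ranked items. It is expressed with Laguerre polynomials, on the scale $n=N^{t\sqrt N}$, whereas $n\gg N^2$ suffices with $d_H$ and $n\gg N^3$ with $d_S$. Third, we treat the kernels on top-$k$ lists introduced in [1]. There, the Kendall kernel needs as many observations as there are lists, in order of magnitude, to learn all the scores.

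Section 2 introduces the scores and gives the spectral estimates. Section 3 contains the results on total rankings, and Section 4 those on partial rankings. We conclude in Section 5. All the proofs are in the appendices.

## 2 Covariance model and scores

For $2\le k\le N$, let $\mathcal I_k$ be the set of top-$k$ lists $I=(i_1,\dots,i_k)$ of distinct items of $\{1,\dots,N\}$. We identify $\mathcal I_N$ with $S_N$ through $i_j=\sigma^{-1}(j)$. On $S_N$, the distance $d_\tau(\sigma,\sigma')=\mathrm{inv}(\sigma'\sigma^{-1})$ is the number of discordant pairs, and
$$
d_H(\sigma,\sigma')=\sum_a\mathbf 1_{\sigma(a)\ne\sigma'(a)},\qquad d_S(\sigma,\sigma')=\sum_a|\sigma(a)-\sigma'(a)|.
$$
As in [1], each distance is extended to $\mathcal I_k$ by
$$
d(I,I'):=d_{\rm avg}(I,I')-\tfrac12d_{\rm avg}(I,I)-\tfrac12d_{\rm avg}(I',I'),
$$
where $d_{\rm avg}$ is the mean distance between independent uniform completions of the two lists.

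We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathcal I_k)$ under the uniform law. The Euclidean ones are written $x\cdot y$ and $|x|$. A *correlation function* is a positive definite kernel $K$, not necessarily strictly so, with $K(I,I)=1$. Its RKHS norm is $\|\cdot\|_K$, and $T_Kh(I):=\langle K(I,\cdot),h\rangle$. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless otherwise stated.

For $v\in\mathbb R^N$ with zero sum and $g\in\mathbb R^k$, set
$$
h_{v,g}(I):=\sum_{j=1}^kv(i_j)\,g(j).
$$
Here $v$ gives values to the items and $g$ gives weights to the positions. From now on scores are centered, so that a score is a sum of such functions.

Let $P_0,\dots,P_{k-1}$ be the orthonormal polynomials for the counting measure on $\{1,\dots,k\}$, and let $\mathcal A_p$ be the space of the functions $h_{v,P_p}$. These spaces are orthogonal (Lemma 1), and $\mathcal A_0=\{0\}$ when $k=N$. For any function $f$, we denote by $f_p$ and $f_{\ge m}$ its orthogonal projections on $\mathcal A_p$ and on $\mathcal A_{\ge m}:=\bigoplus_{p\ge m}\mathcal A_p$.

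For two of the three distances, every score has a small RKHS norm.

**Proposition 1.** *Let $k=N$ or $k\le N/2$, and let $f$ be a score. Then $\|f\|_K^2\le CkN\|f\|^2$ for $K=\exp(-d_H/k)$, and $\|f\|_K^2\le CkN^2\|f\|^2$ for $K=\exp(-d_S/(kN))$.*

In the rest of this section, $k=N$. The Mallows kernel acts on the scores through the matrix
$$
M_q(i,j):=\frac{\sum_{\pi\in S_N}q^{\mathrm{inv}(\pi)}\mathbf 1_{\pi(i)=j}}{\sum_{\pi\in S_N}q^{\mathrm{inv}(\pi)}},
$$
which has an explicit triangular factorization.

**Proposition 2.** *As rational functions of $q$,*
$$
M_q(i,j)=\sum_{l=0}^{\min(i,j)-1}q^{i+j-2l-2}\,\frac{1-q^{l+1}}{1-q^N}\prod_{s=1}^l\frac{(1-q^{i-s})(1-q^{j-s})}{1-q^{N-s}}.\tag{1}
$$

**Remark 1.** Related formulas for infinite Mallows permutations are given in [7, 2]. We derive (1) from the classical link between the Mallows law and flags over a finite field (see [4]), and it may be known in another form.

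We say that a correlation function on $S_N$ is *Kendall-isotropic* if it has the form $\varphi(d_\tau)$. The function $\varphi$ may depend on $N$ and need not be smooth, monotone or positive. The next proposition is our main estimate.

**Proposition 3.** *For every Kendall-isotropic $K$, every $1\le m<N$ and every $h\in\mathcal A_{\ge m}$,*
$$
\langle h,T_Kh\rangle\le N^2\left(\frac{Cm}{N}\right)^m\|h\|^2.
$$

**Proposition 4.** *Let $K=\exp(-\theta d_\tau)$ with $0<\theta\le1/(100N)$. For $1\le m<N$ and $u\in\mathcal A_1\oplus\dots\oplus\mathcal A_m$,*
$$
\|u\|_K^2\le e^{\theta N^2/4}\left(\frac{C}{N\theta}\right)^m\|u\|^2.
$$

For $\theta=m/N^2$, the last bound is $(CN/m)^m\|u\|^2$. Hence Proposition 3 is sharp up to a factor $N^2C^m$ when $m\le N/100$.

## 3 Kriging on the symmetric group

### 3.1 The predictor

Let $f$ be a deterministic score with $\|f\|=1$, which may depend on $N$. We observe
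$$
y_i=f(I_i)+\varepsilon_i,\qquad i=1,\dots,n,
$$
where the $\varepsilon_i$ are i.i.d. and centered, with fixed variance $\varsigma^2\ge0$. The design is called *uniform* if the $I_i$ are i.i.d., uniform and independent of the noise. The Kriging predictor is
$$
\hat f=\sum_{i=1}^n\alpha_iK(\cdot,I_i),\qquad\alpha=(R+\lambda\,\mathrm{Id})^{-1}y,\qquad R=[K(I_i,I_j)]_{i,j\le n}.\tag{2}
$$
Here $K$ is a correlation function and $\lambda$ is the ratio of the nugget variance to the variance of the field. The coefficient of determination of $\hat f$ is $1-\|\hat f-f\|^2$. All limits are taken as $N\to\infty$.

**Corollary 1.** *Take a uniform design and one of the kernels of Proposition 1. Put $B=kN$ for $d_H$ and $B=kN^2$ for $d_S$. If $n/B\to\infty$ and $\lambda=\sqrt{n/B}$, then $\mathbb E\|\hat f-f\|^2\to0$.*

### 3.2 Asymptotic results

Let $k=N$, and let $\tau:=1-2d_\tau/\binom N2$ be Kendall's rank correlation. Our lower bound holds under either of the following conditions.

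*Condition 1.* The design is arbitrary and may be sequential. The kernel is Kendall-isotropic, and $\lambda\ge N^{-A}$ for some fixed $A$.

*Condition 2.* The design is uniform. The kernel is $\sum_{p\ge0}a_p\tau^p$ with $a_p\ge0$ and $\sum_pa_p=1$. The value $\lambda\ge0$ is arbitrary, provided that (2) is defined.

In both cases, $K$ and $\lambda$ may depend on the data in any way. Maximum likelihood and cross-validation are thus covered. Condition 2 allows exact interpolation and arbitrarily flat kernels. By Bernstein's theorem, it includes every completely monotone function of $d_\tau$, such as the kernels $\exp(-\theta_1d_\tau^{\theta_3})$ of [1] with $0<\theta_3\le1$.

In the next two theorems, $\delta\in(0,1)$ is fixed, $m\to\infty$ and $m/N\to0$.

**Theorem 1.** *Assume Condition 1 or Condition 2. If $n\le(N/m)^{(1-\delta)m}$, then $\|\hat f_{\ge m}\|\to0$ in probability. In particular,*
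$$
\|\hat f-f\|^2\ge\|f_{\ge m}\|^2-o_{\mathbb P}(1).
$$

**Theorem 2.** *Take a uniform design, $K=\exp(-m\,d_\tau/N^2)$ and $\lambda=N$. If $n\ge(N/m)^{(1+\delta)m}$, then*
$$
\mathbb E\|\hat f-f\|^2\le\|f_{\ge m}\|^2+o(1).
$$

Thus, to first order in $\log n$, neither a better design nor another function of $d_\tau$ improves on the Mallows kernel with random sampling.

### 3.3 Application to the first ranked items

Fix $r\ge1$ and numbers $g(1),\dots,g(r)$ with $\sum_jg(j)^2=1$. Consider
$$
f(\sigma)=\sum_{j=1}^rg(j)\,v(\sigma^{-1}(j)),\tag{3}
$$
where $v$ is any vector with zero sum, scaled so that $\|f\|=1$. Let $\mathcal L_0=1$, $\mathcal L_1(x)=1-x,\dots$ be the Laguerre polynomials, and set
$$
\mathcal E(t):=\int_{4t^2}^\infty\Big(\sum_{j=1}^rg(j)\mathcal L_{j-1}(x)\Big)^2e^{-x}\,dx.
$$

**Theorem 3.** *Let $f$ be given by (3), and assume that $\log n/(\sqrt N\log N)\to t\in[0,\infty)$.*

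*(i) Under Condition 1 or Condition 2, $\|\hat f-f\|^2\ge\mathcal E(t)-o_{\mathbb P}(1)$.*

*(ii) For a uniform design, $K=\exp(-N^{-3/2}d_\tau)$ and $\lambda=N$, we have $\|\hat f-f\|^2\to\mathcal E(t)$ in probability.*

**Example.** If $f$ depends only on the winner, then $\mathcal E(t)=e^{-4t^2}$. With $N^{o(\sqrt N)}$ observations, Kriging based on $d_\tau$ is asymptotically no better than predicting zero. By Corollary 1, Kriging based on $d_S$ is consistent as soon as $n/N^3\to\infty$. Yet the two distances differ by a factor of at most two.

## 4 Kriging on partial rankings

### 4.1 Sample sizes for top-$k$ lists

We now fix $k\ge2$. In this section, constants may depend on $k$, and $N$ is large enough. Set $\kappa_p:=\min(2p+1,k)$.

**Proposition 5.** *(i) Let $K=\varphi(d_\tau)$ on $\mathcal I_k$, with $\varphi$ completely monotone on $[0,\infty)$ and $\varphi(0)=1$. For $1\le p<k$ and $h\in\mathcal A_{\ge p}$,*
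$$
\langle h,T_Kh\rangle\le CN^{-\kappa_p}\|h\|^2.
$$

*(ii) For $0\le p<k$, there is $\theta>0$ such that, with $K=\exp(-\theta d_\tau)$, every score $f$ of norm one has an approximation $u$ satisfying*
$$
\|u-f\|\le\|f_{\ge p+1}\|+C/N,\qquad\|u\|_K^2\le CN^{\kappa_p}.
$$

The component of degree $p$ is therefore learned exactly at the scale $N^{\kappa_p}$.

**Theorem 4.** *Consider a uniform design on $\mathcal I_k$.*

*(i) Let $1\le p<k$ and $n=o(N^{\kappa_p})$. Let $K$ be as in Proposition 5(i) and $\lambda\ge\lambda_0$ for a fixed $\lambda_0>0$, both possibly depending on the data. Then $\|\hat f-f\|^2\ge\|f_{\ge p}\|^2-o_{\mathbb P}(1)$.*

*(ii) Let $0\le p<k$ and $n/N^{\kappa_p}\to\infty$. For $K$ as in Proposition 5(ii) and $\lambda=\sqrt{n/N^{\kappa_p}}$, we have $\mathbb E\|\hat f-f\|^2\le\|f_{\ge p+1}\|^2+o(1)$.*

Since $\kappa_{k-1}=k$, some scores remain unlearned as long as $n$ is negligible compared with the number of lists. In contrast, $n\gg N$ suffices for every score with $d_H$, and $n\gg N^2$ with $d_S$.

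### 4.2 Back to the numerical experiment

The test function of [1, Section 4.3] is $h_{v,g}$, with $v(a)=a-(N+1)/2$ and
$$
g=(2,1,-1,-2)=0.7\,(3,1,-1,-3)+0.1\,(-1,3,-3,1).
$$
It has $98\%$ of its variance in $\mathcal A_1$ and $2\%$ in $\mathcal A_3$. In the setting of Theorem 4, the best limiting coefficient of determination with $d_\tau$ is as follows.

| Sample size | $n\ll N^3$ | $N^3\ll n\ll N^4$ | $n\gg N^4$ |
|---|---|---|---|
| Coefficient | $0$ | $0.98$ | $1$ |

These limits agree with the ordering of the kernels observed in [1] for $N=10$, although they do not predict the value $0.887$.

**Remark 2.** The fourth kernel in that experiment is the averaged linear Kendall kernel. Its predictors are linear in the pairwise comparisons, a space containing the standard representation exactly once. By Schur's lemma, the projection of $h_{v,g}$ on this space is proportional to the Borda score $h_{v,g'}$, where $g'(j)=N+k+1-2j$. For $N=10$, formula (4) below bounds the coefficient of determination by $14^2/(10\cdot260)\approx0.075$, whatever $n$. The value observed in [1] is $0.070$.

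## 5 Conclusion

The Kendall, Hamming and footrule kernels are all universal, but their sample sizes for the simplest position effects are separated superpolynomially. The obstruction belongs to the Kendall distance, since it affects every covariance function of that distance. When the first positions are expected to matter, the covariance should therefore contain a Hamming or footrule component.

Some questions remain. We measure the error under the uniform law only. The lower bound for top-$k$ lists assumes a nugget ratio bounded from below, and its exponents may change without this assumption. We also do not know whether Theorem 1 holds when the design and the nugget are both unrestricted.

## A Proofs of the propositions of Sections 2 and 4

### A.1 Lemmas

All our kernels are invariant under relabelling of the items. For such a kernel and independent uniform lists $I,I'$, define the $k\times k$ matrix
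$$
A_K(j,j'):=\mathbb E\big[K(I,I')\mathbf 1_{i_j=i'_{j'}}\big].
$$
For $m\ge1$, let $\Lambda_m(K)$ be the maximum of $g^TA_Kg$ over the unit vectors $g$ orthogonal to $P_0,\dots,P_{m-1}$.

**Lemma 1.** *We have*
$$
\langle h_{v,g},h_{v',g'}\rangle=\frac{v\cdot v'}{N-1}\Big(g\cdot g'-\frac1N\sum_jg(j)\sum_jg'(j)\Big),\tag{4}
$$
*and $\langle h,T_Kh\rangle\le\Lambda_m(K)\|h\|^2$ for $h\in\mathcal A_{\ge m}$. If $k=N$ and $K=\varphi(d_\tau)$, then, with $\pi$ uniform on $S_N$,*
$$
A_K(i,j)=\mathbb E[\varphi(\mathrm{inv}\,\pi)\mathbf 1_{\pi(i)=j}],\qquad T_Kh_{v,g}=h_{v,A_Kg}.
$$

*Proof.* Under a uniform relabelling of the items, the mean of $v(a)v'(b)$ is $\frac{v\cdot v'}{N-1}(\mathbf 1_{a=b}-\frac1N)$. This gives (4). When $g$ has zero sum, it also gives
$$
\langle h_{v,g},T_Kh_{v',g'}\rangle=\frac{v\cdot v'}{N-1}\,g^TA_Kg'.
$$
The inequality follows by writing $h=\sum_rh_{v_r,g_r}$ with orthonormal $v_r$ and with each $g_r$ orthogonal to $P_0,\dots,P_{m-1}$. For the last statement, write $\sigma'=\pi\sigma$ and $h_{v,g}(\sigma')=\sum_av(a)g(\pi(\sigma(a)))$. ∎

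For a directed multigraph $H$ without loops on $\{1,\dots,k\}$, let $\chi_H(\pi):=\prod_{(a,b)\in H}\mathrm{sign}(\pi(b)-\pi(a))$.

**Lemma 2.** *Let $\pi$ be uniform on $S_k$. If the connected component of $a$ in $H$ has $r+1$ vertices, then $\mathbb E[\chi_H(\pi)\mid\pi(a)=j]$ is a polynomial in $j$ of degree at most $r$. In particular, $\mathbb E[(\mathrm{inv}\,\pi)^p\mathbf 1_{\pi(a)=j}]$ is a polynomial in $j$ of degree at most $p$.*

*Proof.* Given the values of $\pi$ on the component of $a$, the other values are in uniform relative order. The other components thus contribute a constant factor. Given $\pi(a)=j$, a specified ordering of the component with $s$ vertices before $a$ has probability
$$
\binom{j-1}{s}\binom{k-j}{r-s}\frac{(k-1-r)!}{(k-1)!},
$$
which has degree $r$ in $j$. Finally, $(\mathrm{inv}\,\pi)^p$ is a linear combination of functions $\chi_H$ where $H$ has at most $p$ edges. ∎

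We also use the Euclidean representation of the distances, as in [1]. If $d(\sigma,\sigma')=|\Psi(\sigma)-\Psi(\sigma')|^2$, then $d(I,I')=|\Psi(I)-\Psi(I')|^2$, where $\Psi(I)$ is the mean of $\Psi$ over the completions of $I$. If $|\Psi(I)|^2=\rho$ does not depend on $I$, then
$$
K=e^{-\theta d}=e^{-2\theta\rho}\sum_{r\ge0}\frac{(2\theta)^r}{r!}\big(\Psi(I)\cdot\Psi(I')\big)^r.
$$
Each term is positive definite. Hence, for every tensor $W$ of order $r$,
$$
\|W\cdot\Psi^{\otimes r}\|_K^2\le e^{2\theta\rho}\,r!\,(2\theta)^{-r}|W|^2.\tag{5}
$$

For $d_\tau$, we take $\Psi=s/2$ with $s=(s_{ab})_{a<b}$. Here $s_{ab}(I)$ is $1$ if $a$ is preferred to $b$, $-1$ if $b$ is preferred to $a$, and $0$ if neither is listed. Define vectors $w_a$ by $w_a\cdot s=\sum_{b\ne a}s_{ab}$. Then
$$
|w_a|^2=N-1,\qquad w_a\cdot w_b=-1\ \ (a\ne b),\qquad w_a\cdot s(I)=\begin{cases}N+1-2j&\text{if }a=i_j,\\-k&\text{if }a\notin I.\end{cases}\tag{6}
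$$

### A.2 Proof of Proposition 1

Write $f(I)=\sum_jF(i_j,j)$, where the columns of $F$ have zero sum. If $k=N$, we may take its rows to have zero sum as well. Then (4) gives $|F|^2\le2N\|f\|^2$ in both cases. Let $\sigma$ be a uniform completion of $I$.

For $d_H$, take $\Psi_{a,j}(I)=2^{-1/2}\mathbb P(\sigma(a)=j)$. Then $|\Psi|^2$ is constant and at most $k$. Moreover $f=W\cdot\Psi$, with $W_{a,j}=\sqrt2F(a,j)$ for $j\le k$ and $W_{a,j}=0$ otherwise.

For $d_S$, take $\Psi_{a,j}(I)=\mathbb P(\sigma(a)\le j)-(j-k)_+/(N-k)$, omitting the last term if $k=N$. The rows of the unlisted items vanish, so $|\Psi|^2$ is constant and at most $kN$. Setting $F(a,j)=0$ for $j>k$, we have $f=W\cdot\Psi$ with $W_{a,j}=F(a,j)-F(a,j+1)$.

In both cases $|W|^2\le4|F|^2$, and (5) with $r=1$ concludes the proof. ∎

### A.3 Proof of Proposition 2

It suffices to treat prime powers $q$. Write $(q)_l=\prod_{s=1}^l(1-q^s)$, and $\binom hl_q$ for the Gaussian binomial coefficient. Let $(E_j)$ be a fixed complete flag of $\mathbb F_q^N$ and $(F_i)$ a uniform one. By the Bruhat decomposition, $H_{ij}:=\dim(F_i\cap E_j)$ is distributed as $\#\{a\le i:\pi(a)\le j\}$, where $\pi$ has probability proportional to $q^{\mathrm{inv}\,\pi}$. Counting the subspaces of dimension $l+1$ of $E_j$ that lie in $F_i$ gives
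$$
\mathbb E\binom{H_{ij}}{l+1}_q=\binom i{l+1}_q\binom j{l+1}_q\Big/\binom N{l+1}_q.
$$
For $h\ge1$, the $q$-Pascal rule reads
$$
(q)_l\left[\binom h{l+1}_q-\binom{h-1}{l+1}_q\right]=q^{h-l-1}\prod_{s=1}^l(1-q^{h-s}).\tag{7}
$$
The sum over $l\ge0$ of the right-hand side telescopes to $1$. Hence $h=\sum_l(q)_l\binom h{l+1}_q$, and
$$
\mathbb EH_{ij}=\sum_{l=0}^{N-1}(q)_l\binom i{l+1}_q\binom j{l+1}_q\Big/\binom N{l+1}_q.
$$
Taking the difference in $i$ and then in $j$, and using (7), we obtain (1). ∎

### A.4 Proof of Proposition 3

Put $L=\lfloor N/100\rfloor$, $b=\binom N2$ and $b'=\binom{N-L}2$. Since $T_K$ has norm at most one, we may assume that $N$ is large and $m\le L$. Extend $\varphi$ by zero outside $\{0,\dots,b\}$, so that $|\varphi|\le1$ on $\mathbb Z$. Fix a unit vector $g$ orthogonal to $P_0,\dots,P_{m-1}$, and set
$$
\nu(u):=\sum_{i,j}g(i)g(j)\,\mathbb E\big[e^{\mathrm iu\,\mathrm{inv}\,\pi}\mathbf 1_{\pi(i)=j}\big],\qquad\hat\varphi(u):=\sum_d\varphi(d)e^{-\mathrm iud}.
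$$
By Lemma 1, we have to bound
$$
g^TA_Kg=\frac1{2\pi}\int_{-\pi}^{\pi}\nu(u)\hat\varphi(u)\,du.\tag{8}
$$
The idea is that $\nu$ acts on $\varphi$ as a smoothed difference of order $m$. Positive definiteness makes another such difference small, and we compare the two. Let $u_0=1/(32N)$.

**Step 1: high frequencies.** Let $u_0\le|u|\le\pi$. A sum of $e^{\mathrm iux}$ over $a\ge N/4$ consecutive integers has modulus $|\sin(au/2)/\sin(u/2)|\le(1-c)a$.

The variables $X_l=\#\{a<l:\pi(a)>\pi(l)\}$ are independent, uniform on $\{0,\dots,l-1\}$, and sum to $\mathrm{inv}\,\pi$. Fix $i$, and for $l\ge i$ let $Z_l=\#\{a\le l:\pi(a)>\pi(i)\}$. Then
$$
Z_i=X_i,\qquad Z_l=Z_{l-1}+\mathbf 1_{X_l\le Z_{l-1}},\qquad\pi(i)=N-Z_N.
$$
Consider the $\ell^1$ norm of the vector $\big(\mathbb E[e^{\mathrm iu(X_1+\dots+X_l)}\mathbf 1_{Z_l=z}]\big)_z$. For $l=i$, it is at most $\prod_{a<i}|\mathbb Ee^{\mathrm iuX_a}|$. At each step $l>i$, it is multiplied by at most
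$$
\max_z\frac1l\Big(\Big|\sum_{0\le x\le z}e^{\mathrm iux}\Big|+\Big|\sum_{z<x<l}e^{\mathrm iux}\Big|\Big).
$$
All these factors are at most $1$. Those of index at least $N/2$ are at most $1-c$, because one of the sums involved has at least $N/4$ terms.

Every row of the symmetric matrix defining $\nu(u)$ thus has $\ell^1$ norm at most $e^{-cN}$, and so $|\nu(u)|\le e^{-cN}$. These frequencies contribute at most $N^2e^{-cN}$ to (8).

**Step 2: low frequencies.** Let $u$ be complex with $|u|\le2u_0$, and let $q=e^{\mathrm iu}$. Then
$$
\nu(u)=\psi(u)\,e^{\mathrm iub/2}\prod_{l=1}^N\frac{\sin(lu/2)}{l\sin(u/2)},\qquad\psi(u):=g^TM_qg,\tag{9}
$$
and the product has no zero in this disc. For $1\le a\le N$, we have $a|u|/2\le|1-q^a|\le2a|u|$. The term of index $l$ in (1) is therefore at most $8(l+1)2^{-l}/N$ in modulus. Hence $|M_q(i,j)|\le32/N$ and $|\psi|\le32$.

By Lemma 2, $\nu$ vanishes to order at least $m$ at $0$, and so does $\psi$. The Schwarz lemma gives
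$$
|\psi(u)|\le32\,(16N|u|)^m.\tag{10}
$$

**Step 3: positive definiteness.** Let $x\in\{0,1\}^L$, and let $\omega$ be a ranking of the items $L+1,\dots,N$. Build $\sigma(x,\omega)$ by adding the items $l=L,\dots,1$ in turn, at the top if $x_l=0$ and at the bottom otherwise. Then
$$
d_\tau(\sigma(x,\omega),\sigma(x',\omega'))=d_\tau(\omega,\omega')+\sum_{l\le L}(N-l)\mathbf 1_{x_l\ne x'_l}.
$$
For $S\subset\{1,\dots,L\}$ and $d\in\mathbb Z$, write $x(S)=\sum_{l\in S}x_l$ and set
$$
\gamma_S(d):=2^{-L}\sum_x(-1)^{x(S)}\varphi\Big(d+\sum_l(N-l)x_l\Big).
$$
Let $Y$ be a Gaussian field with covariance $K$, and let $Y_S(\omega)=2^{-L}\sum_x(-1)^{x(S)}Y(\sigma(x,\omega))$. The covariance function of $Y_S$ is $\gamma_S(d_\tau(\omega,\omega'))$. Hence $|\gamma_S(d)|\le\gamma_S(0)$ for $0\le d\le b'$.

Moreover $\sum_S\gamma_S(0)=\varphi(0)=1$. We can thus fix a set $S$ of size $m$ such that
$$
|\gamma_S(d)|\le\binom Lm^{-1}\le(m/L)^m\qquad(0\le d\le b').\tag{11}
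$$
In addition, $|\gamma_S|\le1$ everywhere, and $\gamma_S$ vanishes outside $[-b,b]$. Finally, $\sum_d\gamma_S(d)e^{-\mathrm iud}=\eta(u)\hat\varphi(u)$, where
$$
\eta(u)=(-\mathrm i)^me^{\mathrm iu(b-b')/2}\prod_{l\in S}\tan\frac{(N-l)u}2\prod_{l\le L}\cos\frac{(N-l)u}2.
$$

**Step 4: comparison.** The function $\xi(u):=e^{-\mathrm iub'/2}\nu(u)/\eta(u)$ is holomorphic for $|u|\le2u_0$. By (10), the quotient of $\psi$ by the product of tangents is bounded by $C^m$. The exponential factors of $\xi$, $\nu$ and $\eta$ cancel.

For $|z|\le1/32$, we have $\log(\sin z/z)=-z^2/6$ and $\log\cos z=-z^2/2$ up to relative errors smaller than $1/100$. So the quotient of the product in (9) by the product of cosines is $\exp(-N^3u^2(1+\vartheta)/72)$, with $|\vartheta|\le1/2$ for large $N$. It follows that
$$
|\xi(u)|\le C^m\exp\Big(-\frac{N^3}{144}\big((\mathrm{Re}\,u)^2-3(\mathrm{Im}\,u)^2\big)\Big).\tag{12}
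$$
The contribution of $[-u_0,u_0]$ to (8) equals
$$
\sum_{|d|\le b}\gamma_S(d)\,J(d-b'/2),\qquad J(x):=\frac1{2\pi}\int_{-u_0}^{u_0}\xi(u)e^{-\mathrm iux}\,du.
$$
By (12), $|J|\le C^m$. By (11), the terms with $0\le d\le b'$ contribute at most $N^2C^m(m/L)^m$.

For the other terms, $x=d-b'/2$ satisfies $|x|\ge N^2/8$. Replace $[-u_0,u_0]$ by the three other sides of the rectangle reaching the line $\mathrm{Im}\,u=-\mathrm{sign}(x)u_0/2$. On the vertical sides, the integrand is at most $C^m\exp(-N^3u_0^2/576)$. On the horizontal side, it is at most $C^m\exp(N^3u_0^2/192-N^2u_0/16)$. Both bounds are at most $C^me^{-cN}$.

Together with Step 1, this gives
$$
\Lambda_m(K)\le N^2C^m\big((m/L)^m+e^{-cN}\big)\le N^2(C'm/N)^m,\tag{13}
$$
since $e^{-cN}\le(m/(cN))^m$. ∎

### A.5 Proof of Proposition 4

Let $q=e^{-\theta}$ and $\beta=N(1-q)\in[N\theta/2,N\theta]$. We have $A_K=zM_q$, where $z=\mathbb Eq^{\mathrm{inv}\,\pi}\ge e^{-\theta N^2/4}$ by Jensen's inequality. Recall that $\|u\|_K^2=\langle u,u'\rangle$ when $u=T_Ku'$. By Lemma 1, it is enough to show that
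$$
g^TM_q^{-1}g\le N(C/\beta)^m
$$
for every polynomial $g$ of degree at most $m$ with $\sum_{i=1}^Ng(i)^2=N$.

Set $x_i=(1-q^{i-1})/\beta\in[0,1]$ and $e_l(i)=q^{i-1}\prod_{s=1}^l(x_i-x_s)$. The vectors $e_0,\dots,e_{N-1}$ form a triangular basis of $\mathbb R^N$. Formula (1) reads $M_q=\sum_lD_le_le_l^T$, with
$$
D_l=\frac{q^{-l(l+1)}\beta^{2l}(1-q^{l+1})}{\prod_{s=0}^l(1-q^{N-s})}\ge\frac{\beta^l}N,
$$
because $1-q^{N-s}\le\beta$ and $1-q^{l+1}\ge\beta/N$. Thus, if $g=\sum_la_le_l$, then $g^TM_q^{-1}g\le N\sum_la_l^2\beta^{-l}$.

For $|x|<1/\beta$, define
$$
\iota(x)=1-\theta^{-1}\log(1-\beta x),\qquad G(x)=\frac{g(\iota(x))}{1-\beta x}.
$$
Then $g(i)=q^{i-1}G(x_i)$. By Newton's interpolation formula, $a_l$ is the divided difference of $G$ at $x_1,\dots,x_{l+1}$. Let $\rho=4/\sqrt\beta$. On the circle $|x|=\rho$, we have $|\beta x|\le0.4$, and $|\iota(x)-i|\le3N\rho$ for $1\le i\le N$.

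Let $h=\lfloor N/(m+1)\rfloor\ge N/(2m+2)$. The set $\{1,\dots,N\}$ contains $h$ disjoint progressions of step $h$ and length $m+1$. On one of them, $g^2\le2m+2$. Lagrange interpolation on this progression gives
$$
\max_{|x|=\rho}|G(x)|\le2\sqrt{2m+2}\,\Big(\frac{3N\rho}h\Big)^m\frac{2^m}{m!}\le(C\rho)^m.
$$
Consequently,
$$
|a_l|=\Big|\frac1{2\pi\mathrm i}\oint_{|x|=\rho}\frac{G(x)\,dx}{\prod_{s\le l+1}(x-x_s)}\Big|\le2(C\rho)^m(2/\rho)^l.
$$
As $(2/\rho)^2=\beta/4$, we obtain $\sum_la_l^2\beta^{-l}\le(C/\beta)^m$. ∎

### A.6 Proof of Proposition 5

**(i)** By Bernstein's theorem, it suffices to bound $\Lambda_p(e^{-\theta d_\tau})$ uniformly in $\theta\ge0$. Let $g$ be a unit vector orthogonal to $P_0,\dots,P_{p-1}$.

Two independent uniform lists share exactly $r$ items with probability $\pi_r\le CN^{-r}$. Condition on this event and enumerate the common items in random order. Their positions $x=(x_1,\dots,x_r)$ in $I$ and $x'$ in $I'$ are independent uniform injections into $\{1,\dots,k\}$. Writing $\mathbb E_r$ for the conditional expectation,
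$$
g^TA_Kg=\sum_{r=1}^kr\,\pi_r\,\mathbb E_r\big[e^{-\theta d_\tau}g(x_1)g(x'_1)\big].\tag{14}
$$
Set
$$
U(x)=\sum_{l\le r}(k+1-2x_l),\qquad V(x,x')=\sum_{l<l'\le r}\mathrm{sign}(x_{l'}-x_l)\,\mathrm{sign}(x'_{l'}-x'_l).
$$
The nonzero contributions to $s(I)\cdot s(I')$ are:

- $V$, from the pairs of common items;
- $U(x)+U(x')$, from a common item and an item of only one list;
- $r(N-2k+r)$, from a common item and an item of neither list;
- $-(k-r)^2$, from an item only in $I$ and an item only in $I'$.

Since $|s|^2=\binom k2+k(N-k)$, we get
$$
d_\tau=\frac{(k-r)N}2+Z,\qquad Z:=\frac12\Big(\binom k2-U(x)-U(x')-V(x,x')\Big),\qquad|Z|\le C.
$$

We claim that $\mathbb E_r[Z^\ell g(x_1)g(x'_1)]=0$ for $\ell<2p+1-r$. Indeed, $Z^\ell$ is a linear combination of terms
$$
U(x)^a\chi_G(x)\;U(x')^{a'}\chi_G(x'),
$$
where $G$ is a multigraph on $\{1,\dots,r\}$ with $w$ edges and $a+a'+w\le\ell$. A spanning forest of $G$ has at most $e:=\min(w,r-1)$ edges.

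Extend $x$ to a uniform element of $S_k$, so that $k+1-2x_l=\sum_{l'\ne l}\mathrm{sign}(x_{l'}-x_l)$. Then $U^a\chi_G$ is a linear combination of functions $\chi_H$ whose components have at most $a+e+1$ vertices. By Lemma 2 and the independence of $x$ and $x'$, the term contributes only if $a+e\ge p$ and $a'+e\ge p$. This forces
$$
\ell\ge2p-2e+w\ge2p-e\ge2p+1-r,
$$
which proves the claim.

For $r<k$, put $\ell_r=(2p+1-r)_+$. By Taylor's formula, the expectation in (14) is bounded in modulus by
$$
C\theta^{\ell_r}e^{C\theta-\theta N/2}\le CN^{-\ell_r}.
$$
The terms $r<k$ of (14) are thus $O(N^{-2p-1})$, and the term $r=k$ is $O(N^{-k})$.

**(ii)** Suppose first that $\kappa_p=k$. As $\theta\to\infty$, $K$ tends to the identity matrix, so $\|f\|_K^2\to\sum_If(I)^2\le N^k$. We take $u=f$ and $\theta$ large.

Otherwise, take $\theta=1/N$. It suffices to approximate each component $f_l=h_{v,P_l}$ with $l\le p$. By (4), $|v|^2\le2N$. Consider
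$$
Q(x)=P_l\Big(\frac{N+1-x}2\Big)\frac{x+k}N=\sum_{r\le p+1}Q_rx^r,\qquad|Q_r|\le CN^{p-r},
$$
and let $u_l=\sum_av(a)Q(w_a\cdot s)$. By (6), $u_l=h_{v,\tilde g}$ with $\tilde g(j)=P_l(j)(N+1+k-2j)/N$. Hence $\|u_l-f_l\|\le C/N$. Again by (6),
$$
\Big|\sum_av(a)w_a^{\otimes r}\Big|^2=\big((N-1)^r-(-1)^r\big)|v|^2\le N^r|v|^2.
$$
Since $\theta|s|^2\le k$, (5) yields $\|u_l\|_K\le C\sum_r|Q_r|N^r|v|\le CN^{p+1/2}$. We take $u=\sum_{l\le p}u_l$. ∎

## B Proofs of the results on prediction

### B.1 Lemmas

Part (ii) of the first lemma is a standard leave-one-out bound, see [18]. We include its short proof.

**Lemma 3.** *(i) For any $\alpha\in\mathbb R^n$, the function $u=\sum_i\alpha_iK(\cdot,I_i)$ satisfies $\|u_{\ge m}\|^2\le\Lambda_m(K)\,\alpha^TR\alpha$. In particular, $\|\hat f_{\ge m}\|^2\le\Lambda_m(K)|y|^2/\lambda$ if $\lambda>0$.*

*(ii) For a uniform design, deterministic $K$ and $\lambda>0$, and any $u$ in the RKHS,*
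$$
\mathbb E\|\hat f-f\|^2+\varsigma^2\le(1+1/\lambda)^2\big(\|u-f\|^2+\varsigma^2+\lambda\|u\|_K^2/n\big).
$$

*Proof.* (i) The Cauchy–Schwarz inequality for the form defined by $K$ gives $\langle u,h\rangle^2\le\alpha^TR\alpha\,\langle h,T_Kh\rangle$. Apply Lemma 1 to $h\in\mathcal A_{\ge m}$. For the predictor, $\alpha^TR\alpha\le y^T(R+\lambda\,\mathrm{Id})^{-1}y$.

(ii) Apply (2) to $n+1$ observations. The $i$-th residual is $\lambda\alpha_i$. The $i$-th leave-one-out residual is $\alpha_i/((R+\lambda\,\mathrm{Id})^{-1})_{ii}$, which is at most $(1+\lambda)|\alpha_i|$ in modulus. As the predictor minimizes the penalized sum of squares,
$$
\sum_i(\lambda\alpha_i)^2\le\sum_i(y_i-u(I_i))^2+\lambda\|u\|_K^2.
$$
Each squared leave-one-out residual has mean $\mathbb E\|\hat f-f\|^2+\varsigma^2$. Taking expectations concludes the proof. ∎

In the regime $m\to\infty$, $m/N\to0$, set $\Omega:=(N/m)^m$. Then
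$$
N=\Omega^{o(1)},\qquad C^m=\Omega^{o(1)}\ \text{ for every fixed }C,\qquad\log\Omega=o(N).\tag{15}
$$
The next lemma shows that a uniform design supplies its own nugget. Its proof follows the decoupling method of [17, 12].

**Lemma 4.** *For a uniform design $\sigma_1,\dots,\sigma_n$ with $n\le\Omega^{1-\delta}$, the smallest eigenvalue of $[\tau(\sigma_i,\sigma_j)^m]_{i,j}$ is at least $c^m$ with probability tending to one.*

*Proof.* We write $\succeq$ for the positive semidefinite order. Let $L=\lfloor N/2\rfloor$, $D=\binom Lm\ge3^{-m}\Omega$, and
$$
z_l(\sigma)=\frac{\sigma(2l-1)-\sigma(2l)}N,\qquad z_S=\prod_{l\in S}z_l\quad(S\subset\{1,\dots,L\}).
$$
By (6), the vectors $w_{2l}-w_{2l-1}$ are orthogonal with squared norm $2N$, and their inner products with $s$ are $2Nz_l$. Projecting $s$ on them gives $\tau(\sigma,\sigma')\succeq L^{-1}\sum_lz_l(\sigma)z_l(\sigma')$. By the Schur product theorem, for $m\le L/2$,
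$$
\tau^m\succeq2^{-m}\Gamma,\qquad\Gamma(\sigma,\sigma'):=\frac1D\sum_{|S|=m}z_S(\sigma)z_S(\sigma').
$$

*Diagonal terms.* The number of indices $l$ with $|z_l|\ge1/10$ has mean at least $3L/4$, and a transposition changes it by at most $2$. By the Azuma–Hoeffding inequality, it is at least $L/2$ with probability at least $1-e^{-cN}$. In that case $\Gamma(\sigma,\sigma)\ge400^{-m}$, provided that $m\le L/4$. By (15), this holds at all the design points with probability tending to one.

*Off-diagonal terms.* Given the $|z_l|$, the signs of the $z_l$ are independent and uniform. Thus the $z_S$ are orthogonal, with norms at most one. Bonami's inequality [14, Theorem 9.21] states that a polynomial $X$ of degree $m$ in such signs satisfies $\|X\|_{L^{2r}}^2\le(2r-1)^m\|X\|_{L^2}^2$. Fix an integer $r\ge2/\delta$. For $i\ne j$, we get
$$
\|\Gamma(\sigma_i,\sigma_j)\|_{L^{2r}}^2\le(2r)^m/D.\tag{16}
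$$
Let $\Delta$ be the matrix $[\Gamma(\sigma_i,\sigma_j)]$ with its diagonal set to zero. Let $\Delta_U$ be its block with rows in $U$ and columns outside $U$. Averaging over all subsets $U$ gives $\mathbb E\|\Delta\|_{\rm op}\le4\max_U\mathbb E\|\Delta_U\|_{\rm op}$.

Given $(\sigma_j)_{j\notin U}$, the rows $\zeta_i$ of $\Delta_U$ are independent. By orthogonality of the $z_S$, their conditional second moment matrix is $\preceq D^{-1}[\Gamma(\sigma_j,\sigma_{j'})]_{j,j'\notin U}$, whose norm is at most $(1+\|\Delta\|_{\rm op})/D$. By (16) and Minkowski's inequality,
$$
\mathbb E\max_i|\zeta_i|^2\le n^{1+1/r}(2r)^m/D.
$$
For independent positive semidefinite matrices $X_i$ of size at most $n$, [16, Theorem 5.1] gives
$$
\mathbb E\Big\|\sum_iX_i\Big\|_{\rm op}\le2\Big\|\sum_i\mathbb EX_i\Big\|_{\rm op}+C\log(2n)\,\mathbb E\max_i\|X_i\|_{\rm op}.
$$
We apply this conditionally to $X_i=\zeta_i\zeta_i^T$. Since $n^{1+1/r}\le\Omega^{1-\delta/2}$, (15) yields, for large $N$,
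$$
(\mathbb E\|\Delta\|_{\rm op})^2\le\Omega^{-\delta/3}\,(1+\mathbb E\|\Delta\|_{\rm op}).
$$
Hence $\mathbb E\|\Delta\|_{\rm op}\le2\Omega^{-\delta/6}=o(400^{-m})$. Markov's inequality and the bound on the diagonal terms conclude the proof. ∎

### B.2 Proof of Theorem 1

Write $f(I)=\sum_jF(i_j,j)$ with zero row and column sums. By (4), $|F|^2=N-1$, so $|f|\le N$ everywhere. Thus $|y|^2=O_{\mathbb P}(nN^2)$ for every design.

Under Condition 1, Lemma 3(i), (13) and (15) give
$$
\|\hat f_{\ge m}\|^2\le N^{A+2}C^m\Omega^{-1}|y|^2=O_{\mathbb P}(\Omega^{-\delta+o(1)}).
$$

Under Condition 2, Lemma 2 gives $\Lambda_m(\tau^p)=0$ for $p<m$. By Lemma 3(i), these powers do not contribute to $\hat f_{\ge m}$. Let $a=\sum_{p\ge m}a_p$. If $a=0$, there is nothing to prove. Otherwise, $K'=a^{-1}\sum_{p\ge m}a_p\tau^p$ is Kendall-isotropic. Let $R'$ be its Gram matrix.

On the event of Lemma 4, the Schur product theorem shows that $[\tau(\sigma_i,\sigma_j)^p]\succeq c^m\mathrm{Id}$ for all $p\ge m$. Therefore $R\succeq aR'\succeq ac^m\mathrm{Id}$, and
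$$
\|\hat f_{\ge m}\|^2\le a^2\Lambda_m(K')\,\alpha^TR'\alpha\le a\Lambda_m(K')\,y^T(R+\lambda\,\mathrm{Id})^{-1}y\le c^{-m}\Lambda_m(K')|y|^2.
$$
By (13), this is again $O_{\mathbb P}(\Omega^{-\delta+o(1)})$.

Both bounds hold simultaneously for all admissible $K$ and $\lambda$. We conclude with $\|\hat f-f\|\ge\|f_{\ge m}\|-\|\hat f_{\ge m}\|$. ∎

### B.3 Proofs of Theorem 2, Corollary 1 and Theorem 4

For Theorem 2, take $u=f-f_{\ge m}$ in Lemma 3(ii). By Proposition 4 and (15), $\lambda\|u\|_K^2/n\le NC^m\Omega^{-\delta}\to0$.

Corollary 1 follows in the same way from Proposition 1 with $u=f$, and Theorem 4(ii) from Proposition 5(ii).

For Theorem 4(i), we have $\mathbb E|y|^2=n(1+\varsigma^2)$, and Section A.6 shows that $\Lambda_p(K)\le CN^{-\kappa_p}$ uniformly in $K$. Lemma 3(i) then gives $\|\hat f_{\ge p}\|^2=O_{\mathbb P}(nN^{-\kappa_p})=o_{\mathbb P}(1)$. ∎

### B.4 Proof of Theorem 3

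The $P_p$ are the normalized Hahn polynomials with both parameters equal to zero [10, Section 9.5]. With $(x)_s$ now denoting the rising factorial,
$$
P_p(1)^2=\frac{2p+1}N\prod_{l=1}^p\frac{N-l}{N+l},\qquad\frac{P_p(j)}{P_p(1)}=\sum_{s=0}^{j-1}\frac{(-p)_s(p+1)_s(1-j)_s}{(1-N)_s\,(s!)^2}.
$$
Recall that $\mathcal L_{j-1}(x)=\sum_s(1-j)_sx^s/(s!)^2$. Uniformly for $j\le r$ and $p=O(\sqrt N)$, we obtain
$$
P_p(1)^2=\frac{2p+1}Ne^{-p^2/N}(1+o(1)),\qquad\frac{P_p(j)}{P_p(1)}=\mathcal L_{j-1}(p^2/N)+o(1).
$$
Extend $g$ by zero. By (4), $\|f_p\|^2=(1+O(1/N))(g\cdot P_p)^2$ for $p\ge1$. Hence, if $m/\sqrt N\to2s$ with $s>0$, then $\sum_{p<m}\|f_p\|^2$ is, up to $o(1)$, a Riemann sum with nodes $p^2/N$ for
$$
\int_0^{4s^2}\Big(\sum_jg(j)\mathcal L_{j-1}(x)\Big)^2e^{-x}\,dx.
$$
The integral over $[0,\infty)$ equals $1$, by orthonormality of the Laguerre polynomials. Therefore
$$
\|f_{\ge m}\|^2\to\mathcal E(s),\qquad\log\Omega\sim s\sqrt N\log N.\tag{17}
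$$

For (i), take $s>t$ and $m=\lfloor2s\sqrt N\rfloor$. By (17), Theorem 1 applies for some $\delta>0$ and gives $\|\hat f-f\|^2\ge\mathcal E(s)-o_{\mathbb P}(1)$. Let $s$ decrease to $t$.

For (ii), suppose that $t>0$. Take $0<s<t$, $m=\lfloor2s\sqrt N\rfloor$ and $u=f-f_{\ge m}$. By Proposition 4,
$$
\|u\|_K^2\le e^{\sqrt N/4}(C\sqrt N)^m=N^{(s+o(1))\sqrt N}=o(n/N).
$$
Lemma 3(ii) gives $\limsup\mathbb E\|\hat f-f\|^2\le\mathcal E(s)$, and we let $s$ increase to $t$. If $t=0$, the choice $u=0$ gives the bound $\mathcal E(0)=1$. In both cases, $\limsup\mathbb E\|\hat f-f\|^2\le\mathcal E(t)$. Together with (i), this implies convergence in probability to $\mathcal E(t)$. ∎
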